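# The Round Complexity of Large-Batch Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed adversarial training (DAT) tries to shorten robust training by giving each update a larger batch. We determine how far this can go. Consider an $L$-smooth loss, neither convex in the weights nor concave in the input, with initial gap $\Delta$ and $\ell_\infty$ perturbations of radius $\epsilon$ in dimension $n$. With polynomially large batches, the number of rounds needed to reach a $\xi$-stationary point is

$$\widetilde\Theta\left(\frac{L\Delta}{\xi^2}\cdot n\cdot\min\Big\{\Big(\frac{L\epsilon}{\xi}\Big)^{2},\Big(\frac{L\epsilon}{\xi}\Big)^{2/3}\Big\}\right),$$

provided that $\xi\lesssim L\epsilon\sqrt n$ and $n$ is at least logarithmic in the other parameters. The first factor is the cost of standard training, so the price of robustness is linear in the input dimension. The lower bound holds even for attacks that see the loss at every perturbation and have unlimited computing power. At high accuracy, the upper bound is attained by sampling attacks from a Gibbs distribution and reweighting their gradients. It improves the known rates $\xi^{-4}$ and $\xi^{-3}$ to the optimal $\xi^{-8/3}$.

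## 1 Introduction

Adversarial training (AT) minimizes the loss at worst-case perturbations of the training inputs (Madry et al., 2018). It is expensive, and Zhang et al. (2022) proposed DAT to spread the cost over $M$ workers with $B$ examples each. They observed that accuracy drops when the batch is simply scaled up. They recovered much of it with layerwise learning rates, and proved convergence when the inner maximization is strongly concave.

**Motivation and challenges.** A larger batch saves time only if it reduces the number of sequential updates. Their work thus raises a basic question: can a suitable optimizer and attack make AT as parallel as standard training?

*First*, strong concavity hides the difficulty. It makes the robust objective smooth, whereas a network's loss can have many competing maxima in the perturbation set. *Second*, lower bounds for nonsmooth optimization do not answer the question. An attack need not return a maximizer. It may return whichever perturbations are most useful for training, and this turns out to change the complexity.

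**Contributions.**

***(i)*** We prove a lower bound that covers every attack based on the loss landscape, every optimizer, and batches up to exponential size (Theorem 2).

***(ii)*** We give an algorithm that matches it up to logarithms, without any concavity assumption (Theorem 1). Its squared stationarity measure decays as $\widetilde O(T^{-3/4})$ in the number of rounds $T$.

***(iii)*** At moderate accuracy we obtain the complexity up to constants. There, increasing the batch beyond $\sigma^2/(nL^2\epsilon^2)$ gives no worst-case speedup, where $\sigma^2$ is the gradient variance (Corollary 2).

## 2 Related Work

**Training robust classifiers.** Like Zhang et al. (2022), Sinha et al. (2018) and Wang et al. (2019) assume strong concavity. Without it, a maximization oracle gives $O(\xi^{-4})$ iterations (Davis and Drusvyatskiy, 2019; Jin et al., 2020). Theorem 1(a) is a small adaptation of that analysis. Concave inner problems and finite maxima admit $\widetilde O(\xi^{-3})$ iterations (Thekumparampil et al., 2019; see Pan et al., 2026, for the optimal first-order complexity of the concave case). W. Liu et al. (2025) apply log-mean-exp smoothing to AT and obtain Goldstein stationarity in $\widetilde O(\xi^{-4})$ iterations.

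**Parallel optimization.** The exponent $2/3$ comes from ball acceleration in convex optimization (Carmon et al., 2020b). It has been applied to softmax objectives (Carmon et al., 2021) and to parallel linear classification (Karmarkar et al., 2026). Our algorithm builds on this idea, on gradient reweighting (Carmon et al., 2021, 2023), and on Nesterov's (2021) segment search. We give a direct analysis for an expectation of nonconvex maxima.

**Lower bounds.** Standard smooth training has complexity $\Theta(L\Delta/\xi^2)$ (Carmon et al., 2020a). For weakly convex functions, Li and Pan (2026) proved an $\Omega(\xi^{-4})$ bound, and K. Liu (2026) extended it to parallel algorithms; see also arXiv:2612.06342. Their oracles reveal subgradients of the objective only. Theorem 1 shows that those bounds fail when the attack can be chosen freely.

We use random rotations in the standard way (Nemirovski, 1994; Carmon et al., 2020a). Difference chains with exponent $2/3$ appear in convex lower bounds (Carmon et al., 2021; Kornowski and Shamir, 2025), and convex subchains inside a nonconvex chain appear in Li et al. (2021). Our new ingredients are a hierarchy of decoy perturbations and a nonconvex objective whose progress takes the form of a wide moving front. Together they give the sharp dependence on $n$.

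## 3 Problem Formulation

**Adversarial training.** Let $\mathcal D$ be the uniform mixture of the workers' data distributions. We minimize

$$\Psi(\theta)=\mathbb E_{x\sim\mathcal D}\max_{\|\delta\|_\infty\le\epsilon}\ell(\theta,\delta;x),\qquad \theta\in\mathbb R^d,\quad\delta\in\mathbb R^n. \tag{1}$$

Labels and any clean-loss term are absorbed into $\ell$. The initial weights are the origin.

If $\ell$ is $L$-smooth, then $\Psi+\frac L2\|\cdot\|^2$ is convex. Put $\hat\theta=\arg\min_u\{\Psi(u)+L\|u-\theta\|^2\}$. We call $\theta$ **$\xi$-stationary** if $2L\|\theta-\hat\theta\|\le\xi$. This is the usual Moreau-envelope criterion, and $2L(\theta-\hat\theta)\in\partial\Psi(\hat\theta)$.

**Distributed AT.** A *round* has three steps.

1. The algorithm chooses up to $MB$ pairs $(\theta,x)$. The weights may differ between pairs, and the samples may be fresh or reused.
2. For each pair it is shown the whole *landscape* $\delta\mapsto\ell(\tilde\theta,\delta;x)$. Here $\tilde\theta$ is an undisclosed vector chosen by the oracle, with $\|\tilde\theta-\theta\|\le\zeta$.
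3. Having seen all landscapes, it chooses one $\delta$ per pair and receives the exact values of $\ell(\theta,\delta;x)$ and $\nabla_\theta\ell(\theta,\delta;x)$.

All information is shared and all computation is free. Step 2 covers FGSM, PGD, exhaustive search and any sampling attack. The tolerance $\zeta$ models the attack's finite precision and may be arbitrarily small. Local weight updates count as separate rounds.

An algorithm is *zero-respecting* if its queries and output vanish on every coordinate on which all weight gradients received so far vanish. The DAT updates of Zhang et al. (2022), including their quantizer and layerwise learning rates, have this property.

## 4 Methodologies

We describe the algorithm in units where $L=1$ and $\xi=2$. Its parameters are listed in Appendix A.3.

**Gibbs attack.** On a finite grid $\Gamma\subset[-\epsilon,\epsilon]^n$, a worker samples $\delta$ with probability proportional to $\exp(\ell(\tilde\theta,\delta;x)/\tau)$. The associated objective is

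$$H(\theta)=\mathbb E_x\ \tau\log\Big(\frac1{|\Gamma|}\sum_{\delta\in\Gamma}e^{\ell(\theta,\delta;x)/\tau}\Big).$$

**Gradient reweighting.** At a weight vector $y$, called an *anchor*, draw $N$ fresh samples $x_i$. For each, draw $N$ independent Gibbs perturbations $\delta_{ij}$ from one displayed landscape. Put $g_i^0=\nabla_\theta\ell(y,0;x_i)$ and $a_{ij}=\nabla_\theta\ell(y,\delta_{ij};x_i)-g_i^0$. The server forms

$$\hat g(y+w)=\frac1N\sum_{i=1}^N\left(g_i^0+\frac{\sum_j a_{ij}e^{\langle a_{ij},w\rangle/\tau}}{\sum_j e^{\langle a_{ij},w\rangle/\tau}}\right). \tag{2}$$

This estimates $\nabla H$ throughout a ball around $y$. The large batch therefore predicts how the attacker will respond to the next update.

**Algorithm 1 (Gibbs-DAT).** Set $\theta_0=0$. For each epoch $s=0,\dots,S-1$, set $y_0=v_0=\theta_s$ and run the following for $t=0,\dots,K-1$.

- *Block 1 (workers).* Place anchors on the segment $[y_t,v_t]$ at spacing at most $r$. In one round, collect the gradients in (2) for all anchors.
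- *Block 2 (server).* Let $\mathcal T_t$ be the closed $r$-neighborhood of the segment, and define $\hat g$ on it using the nearest anchor. Choose $y_{t+1}\in\mathcal T_t$ such that $g_t=\hat g(y_{t+1})+2(y_{t+1}-\theta_s)$ satisfies
$$\langle g_t,u-y_{t+1}\rangle\ge-32r\quad\text{for all }u\in\mathcal T_t. \tag{3}$$
If there is no such point, take $y_{t+1}=y_t$.
- *Block 3 (update).* Let $v_{t+1}$ be the projection of $v_t-g_t/(\sqrt K\|g_t\|)$ onto the unit ball around $\theta_s$. If $g_t=0$, keep $v_t$.

End the epoch with $\theta_{s+1}=y_K$. Output a uniformly random one of $\theta_0,\dots,\theta_{S-1}$.

## 5 Complexity Analysis of DAT

**Assumptions.**

- ($\mathcal A1$) For each $x$, the gradient of $\ell$ is $L$-Lipschitz jointly in $(\theta,\delta)$.
- ($\mathcal A2$) The clean gradient $\nabla_\theta\ell(\theta,0;x)$ has variance at most $\sigma^2$.
- ($\mathcal A3$) The loss is integrable, $\Psi$ is finite, and $\Psi(0)-\inf\Psi\le\Delta$.

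Throughout, $c$ and $C$ denote positive absolute constants, and

$$T_0=L\Delta/\xi^2\ge1,\qquad \kappa=L\epsilon/\xi,\qquad \mathcal L=\log(MB\,n\kappa^2T_0).$$

**Technical challenges.** A hard maximum of polynomially many smooth pieces is of no use here, because one batch can read all their gradients. The useful pieces must be hidden among many others with the same loss value. Hiding a piece for $k$ rounds takes about $(MB)^k$ decoys in our construction, and the cube has room for $e^{\Theta(n)}$. We therefore use pieces that compare coordinates at most $k\approx n/\mathcal L$ apart. A further difficulty is that many such pieces can be active together, and their gradients can average to nearly zero. Lemma 3 rules out the resulting false stationary points.

**Convergence rate.**

**Theorem 1.** *Assume $\mathcal A1$–$\mathcal A3$, and let $L\zeta/\xi$ be at most a suitable inverse polynomial in $n$ and $1+\kappa$. Each of the following methods finds a $\xi$-stationary point with probability at least $2/3$.*

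*(a) For any batch size, SGD with a maximizing attack uses*
$$O\Big(T_0\Big(1+n\kappa^2+\frac{\sigma^2}{MB\,\xi^2}\Big)\Big)\ \text{rounds}.$$

*(b) For $\kappa\ge1$, Algorithm 1 uses*
$$O\big(T_0\,n\,(\kappa\log(2+n\kappa))^{2/3}\big)\ \text{rounds}.$$
*Its batch size is polynomial in $n,\kappa,T_0,\sigma/\xi$ and independent of $d$.*

**Proof:** See Appendix A. $\square$

**Lower bound.**

**Theorem 2.** *Suppose $T_0\ge C$, $n\kappa^2\ge C$ and $n\ge32\mathcal L$. Let $\zeta>0$. For every randomized algorithm using at most*

$$c\,T_0\,n\,\min\{\kappa^2,(\kappa/\mathcal L)^{2/3}\}$$

*rounds, there is an instance satisfying $\mathcal A1$–$\mathcal A3$ with $\sigma=0$ on which its output is $\xi$-stationary with probability less than $1/3$. The dimension $d$ is polynomial in $T_0$, $n\kappa^2$, $\xi/(L\zeta)$ and $\log(MB)$.*

*The same round bound holds with $\zeta=0$ for randomized zero-respecting algorithms. It also holds with $\zeta=0$ for all deterministic algorithms, with $d$ then polynomial in $MB$ as well.*

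**Proof:** See Appendix B. $\square$

Comparing the theorems gives two corollaries. In both, the conditions of both theorems are assumed, and the worst case includes the dimension $d$.

**Corollary 1.** *For sufficiently large polynomial batch sizes, the optimal number of rounds is $\widetilde\Theta(T_0\,n\min\{\kappa^2,\kappa^{2/3}\})$.*

| Accuracy | Rounds, up to logarithms | Attained by |
|---|---|---|
| $\xi\gtrsim L\epsilon\sqrt n$ | at most $L\Delta\,\xi^{-2}$, as in standard training | SGD |
| $L\epsilon\lesssim\xi\lesssim L\epsilon\sqrt n$ | $nL^3\epsilon^2\Delta\,\xi^{-4}$ | SGD |
| $\xi\lesssim L\epsilon$ | $nL^{5/3}\epsilon^{2/3}\Delta\,\xi^{-8/3}$ | Algorithm 1 |

**Corollary 2.** *If $\kappa^2\le1/\mathcal L$ and $MB\ge\sigma^2/(nL^2\epsilon^2)$, the optimal number of rounds is $\Theta(T_0n\kappa^2)$, independently of $MB$.*

By comparison, the SGD bound for standard training keeps improving until $MB\approx\sigma^2/\xi^2$, a batch $n\kappa^2$ times larger.

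*Remark 1.* Suppose that landscapes are not shown and the oracle chooses a maximizer, as in the original DAT. Then $\Omega(T_0n\kappa^2)$ rounds are needed for every $\kappa$ allowed in Theorem 2 (Appendix B.4), in line with K. Liu (2026). At high accuracy, Algorithm 1 therefore beats every such method by a factor $\widetilde\Omega(\kappa^{4/3})$.

## 6 Conclusions

We determined the round complexity of large-batch AT for smooth losses, up to logarithms. Robustness multiplies the number of rounds by $n\min\{\kappa^2,\kappa^{2/3}\}$, and no choice of optimizer or loss-based attack removes this factor.

These are worst-case optimization results, and they make no claim about test accuracy or particular architectures. The upper bounds assume a global attack, which is computationally hard in general. Algorithm 1 also uses very large batches and transmits individual gradients. The lower bound does not cover attacks with free access to weight gradients, or arbitrary randomized algorithms with infinitely precise landscapes. The smallest batch that attains the rate $\xi^{-8/3}$ remains open.

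# Supplementary Materials

Auxiliary notation is local to each appendix.

## A Proof of Theorem 1

### A.1 Preliminaries

Replace $\ell$ by $\ell(\alpha\theta,\alpha\delta;x)/(L\alpha^2)$ with $\alpha=\xi/(2L)$. In the new units, $L=1$, $\xi=2$, $\epsilon=2\kappa$ and $\Delta=4T_0$. A point is stationary exactly when $\rho:=\|\theta-\hat\theta\|\le1$.

Put $G=\epsilon\sqrt n$. By $\mathcal A1$, the function $\ell(\cdot,\delta;x)-\ell(\cdot,0;x)$ is $G$-Lipschitz. Hence a displayed landscape differs from the exact one by a constant plus an error of at most $G\zeta$.

The function $\Phi(u)=\Psi(u)+\|u-\theta\|^2$ is 1-strongly convex, so

$$\Phi(\theta)-\Phi(\hat\theta)\ge\rho^2/2. \tag{4}$$

### A.2 Proof of part (a)

Let $g$ be the average gradient over $MB$ fresh samples, each taken at a maximizer of its displayed landscape. These perturbations are $2G\zeta$-optimal. Smoothness and (4) give

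$$\mathbb E\langle g,\theta-\hat\theta\rangle\ge\Psi(\theta)-\Psi(\hat\theta)-\rho^2/2-2G\zeta\ge\rho^2-2G\zeta.$$

Let $\Psi_0=\mathbb E\,\ell(\cdot,0;x)$. Since $\Psi-\Psi_0$ is $G$-Lipschitz, optimality of $\hat\theta$ gives $\|\nabla\Psi_0(\hat\theta)\|\le G+2\rho$. Thus $\|\nabla\Psi_0(\theta)\|\le G+3\rho$. The vector $g$ is within $G$ of the average clean gradient, so

$$\mathbb E\|g\|^2\le36\rho^2+6G^2+2\sigma^2/(MB).$$

Take $G\zeta\le1/100$ and step size $\eta=[100(1+G^2+\sigma^2/(MB))]^{-1}$. Let $W(\theta)=\min_u\{\Psi(u)+\|u-\theta\|^2\}$. Using $u=\hat\theta$ to bound $W(\theta-\eta g)$ gives

$$\mathbb E\,W(\theta-\eta g)\le W(\theta)-2\eta\,\mathbb E\langle g,\theta-\hat\theta\rangle+\eta^2\mathbb E\|g\|^2\le W(\theta)-\eta\rho^2+\eta/10.$$

After $\lceil5\Delta/\eta\rceil$ steps, a uniformly random iterate has $\mathbb E\rho^2\le0.3$. Markov's inequality finishes the proof. $\square$

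### A.3 Accuracy of the reweighted gradient

Now $G\ge1$. Let $\Gamma$ have $\lceil4G\rceil+1$ equally spaced points on each axis, including both endpoints. For a small absolute constant $c\le1/4$, set

$$\tau=\frac1{32\log|\Gamma|},\qquad r=\frac{c\tau}G,\qquad K=\lceil(2/r)^{2/3}\rceil,\qquad S=\lceil100(\Delta+1)\rceil.$$

Take $N=\lceil(50SK(\sigma+11G)/r^2)^2\rceil$ and $\zeta\le r^2/G$. Since $rK=O(r^{1/3})$, we can choose $c$ so that $64rK\le1/100$.

Round a maximizing perturbation to $\Gamma$. It moves by at most $1/4$. Only its interior coordinates move, and their partial derivatives vanish. The loss therefore drops by at most $1/32$. Log-mean-exp loses at most another $\tau\log|\Gamma|$, so

$$\Psi-1/16\le H\le\Psi. \tag{5}$$

Moreover, $H$ is differentiable and $H+\frac12\|\cdot\|^2$ is convex.

**Lemma 1.** *With probability at least $0.9$, we have $\|\hat g-\nabla H\|\le4r$ on every set $\mathcal T_t$ of every epoch.*

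*Proof.* Condition on the past and fix an anchor $y$. All suprema below are over $\|w\|\le2r$.

For a sample $x$, put $a(\delta)=\nabla_\theta\ell(y,\delta;x)-\nabla_\theta\ell(y,0;x)$. For a law $p$ on $\Gamma$, let $A(w;p,x)$ be the mean of $a$ under the law proportional to $p\,e^{\langle a,w\rangle/\tau}$. Write $\bar a=a/G$ and $v=Gw/\tau$, so that $\|\bar a\|\le1$ and $\|v\|\le1/2$. Then $A=GY/Z$, where

$$Z=\sum_{j\ge0}\frac{\mathbb E_p[\bar a^{\otimes j}]\cdot v^{\otimes j}}{j!},\qquad Y=\sum_{j\ge0}\frac{\mathbb E_p[\bar a^{\otimes(j+1)}]\cdot v^{\otimes j}}{j!}.$$

We use two elementary facts. An average of $N$ i.i.d. Hilbert-space vectors of norm at most $b$ has expected error at most $b/\sqrt N$. Also, changing the log-weights of a distribution by at most $b$ changes it by at most $b$ in $\ell_1$.

*Sampling perturbations.* Condition on the samples and landscapes. Apply the first fact to each tensor moment, in Hilbert–Schmidt norm. The empirical versions $\hat Y,\hat Z$ each have expected uniform error at most $e^{1/2}/\sqrt N$. Since $\hat Z\ge e^{-1/2}$ and $\|Y/Z\|\le1$, the expected uniform error in $A$ is at most $2eG/\sqrt N\le6G/\sqrt N$.

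*Tolerance.* Replace the displayed Gibbs law by the exact Gibbs law $p_x$ at $y$. By the second fact, $A$ changes by at most $G^2\zeta/\tau\le r/2$.

*Sampling data.* Expand $Y/Z=Y\sum_{i\ge0}(1-Z)^i$ in powers of $v$. Hilbert–Schmidt norms multiply under tensor products. So the degree-$j$ coefficient has norm at most the coefficient of $t^j$ in $e^t/(2-e^t)$. At $t=1/2$, this series sums to less than 5. Applying the first fact to each coefficient, the average of $A(w;p_{x_i},x_i)$ has expected uniform error at most $5G/\sqrt N$. The clean gradients contribute $\sigma/\sqrt N$.

*Linearization.* Up to a constant, the log-weights of $p_xe^{\langle a,w\rangle/\tau}$ are within $2r^2/\tau$ of those of the Gibbs law at $y+w$. This changes the mean of $a$ by at most $2Gr^2/\tau\le r/2$. Evaluating the gradients at $y+w$ instead of $y$ adds at most $2r$.

The total error is thus at most $3r$ plus a nonnegative variable of mean at most $(\sigma+11G)/\sqrt N$. It exceeds $4r$ with probability at most $r/(50SK)$.

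By induction, $\|y_t-\theta_s\|\le1+tr$. Hence every $\mathcal T_t$ lies in the ball of radius 2 around $\theta_s$, and $5/r$ anchors per round suffice. A union bound completes the proof. $\square$

### A.4 Descent in one epoch

**Lemma 2.** *On the event of Lemma 1,*
$$H(\theta_{s+1})\le H(\theta_s)+\tfrac1{100}-\tfrac14\,\mathbf 1\{\theta_s\text{ is not stationary}\}.$$

*Proof.* Write $\theta=\theta_s$, $\eta=32r$ and $F(u)=H(u)+\|u-\theta\|^2$. The function $F$ is convex. Its minimizer on $\mathcal T_t$ satisfies (3), since the gradient error is at most $4r$ and the diameter is at most 4. So Block 2 always succeeds.

The set $\mathcal T_t$ contains the $r$-balls around both endpoints. Thus (3) gives

$$\langle g_t,u-y_{t+1}\rangle\ge r\|g_t\|-\eta\qquad\text{for }u\in\{y_t,v_t\}. \tag{6}$$

For $\|u-\theta\|\le2$, convexity and Lemma 1 give

$$F(u)\ge F(y_{t+1})+\langle g_t,u-y_{t+1}\rangle-\eta. \tag{7}$$

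Taking $u=y_t$ in both,

$$F(y_{t+1})\le F(y_t)-r\|g_t\|+2\eta. \tag{8}$$

We have $2\eta K\le1/100$, $H\le F$ and $H(\theta)=F(\theta)$. This proves the claim for stationary $\theta$.

Otherwise $\rho>1$. Let $z$ lie on $[\theta,\hat\theta]$ at distance 1 from $\theta$. Convexity and (4) give $\Phi(z)\le\Phi(\theta)-1/2$, so $F(z)\le F(\theta)-7/16$ by (5).

If some $F(y_{t+1})\le F(\theta)-1/4$, then (8) proves the claim. If not, (6) and (7) show that for every $t$,

$$\langle g_t,v_t-z\rangle\ge3/16-2\eta\ge1/8.$$

Consequently,

$$\|v_{t+1}-z\|^2\le\|v_t-z\|^2-\frac1{4\sqrt K\|g_t\|}+\frac1K.$$

Summing gives $\sum_t\|g_t\|^{-1}\le8\sqrt K$. By Cauchy–Schwarz, $r\sum_t\|g_t\|\ge rK^{3/2}/8\ge1/4$. Now sum (8). $\square$

*Proof of Theorem 1(b).* By (5), $H$ can decrease by at most $\Delta+1/16$ in total. Lemma 2 then shows that at most a fraction $0.08$ of the epochs start at a nonstationary point. The success probability is at least $0.9\cdot0.92>2/3$. The number of rounds is

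$$SK=O\big(T_0(Gn\log(2+G))^{2/3}\big),\qquad G=2\kappa\sqrt n,$$

and each round uses at most $5N(N+1)/r$ gradients. $\square$

## B Proof of Theorem 2

The instance has one data point, which we omit from the notation.

### B.1 The hard objective

Fix $C^2$ functions, with bounded first and second derivatives, as follows.

- A step $\psi$, equal to 0 on $(-\infty,2]$ and to 1 on $[3,\infty)$, with $0\le\psi'\le2$. Put $\chi(t)=1-\psi(t+1)$.
- An odd function $s_0$ with $s_0(t)=t$ on $[-2,2]$, $0\le s_0'\le1$, $|s_0''|\le1/16$, and $s_0'$ compactly supported. Put $c_0=\sup s_0$ and $s=s_0+c_0\ge0$.
- A function $u$, zero on $[-1,1]$, with $0\le u'\le1$, $u'=1$ on $(-\infty,-2]\cup[2,3]$, and $u'=0$ on $[4,\infty)$.

For positive integers $S,k,J$, put

$$K=kJ,\qquad h=K^{-1/2},\qquad D=(S+3)K,\qquad\Lambda=\frac{hk(8J^2+1)}{12}\le\sqrt{kJ^3}.$$

The variable is $z=(a,w)\in\mathbb R^S\times\mathbb R^D$. We call the $a_j$ *clocks*. Split the indices of $w$ into consecutive blocks $I_{-1},I_0,\dots,I_{S+1}$ of length $K$, and define

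$$b_j(w)=h\sum_{i\in I_j}w_i,\qquad r_j(w)=h^2\sum_{i\in I_j}\psi(24w_i/h).$$

Then $\|\nabla b_j\|=1$ and $0\le r_j\le1$. The gradient and Hessian of $r_j$ have norm at most an absolute constant $C_1\ge1$. Set $\gamma=1/(64c_0C_1^2)$ and $c_1=\gamma/16$.

Write $\psi_j=\psi(a_j)$ for $1\le j\le S$, with $\psi_{-1}=\psi_0=1$ and $\psi_{S+1}=0$. Define

$$V(a,w)=\sum_{j=-1}^S\psi_j\,s(b_j(w))+\sum_{j=1}^S\Big[u(a_j)+s(a_j)\big(\psi_{j+1}+\gamma r_{j+1}(w)\big)\Big].$$

Call a pair $(p,q)$ *admissible* if $1\le p\le q\le\min\{p+k,D\}$. For such pairs, put

$$P_{pq}(w)=\Lambda^2s_0\Big(\frac{w_p-w_q}\Lambda\Big),\qquad P=\max_{p,q}P_{pq}\ge0.$$

Finally, for $0<\omega\le\min\{h/12,c_1/\sqrt D\}$, let

$$Q(w)=\tfrac12\operatorname{dist}(w,[-\omega,\omega]^D)^2,\qquad f=Q-V+P.$$

A clock above 3 pulls its block up to height $h$. The term $P$ spreads the boundary of the raised region over the following blocks, and these push the next clock up.

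**Lemma 3.** *Let $0\le\lambda\le c_1/(S+3)$. If $\partial f(z)+\lambda z$ contains a vector of norm at most $c_1$, then $a_S>3$.*

*Proof. Step 1: the clocks.* Every term of $V$ is nondecreasing in every clock. Whenever $a_j\le3$, the $a_j$-coordinate of the hypothesis therefore gives

$$u'(a_j)+s'(a_j)\big(\psi_{j+1}+\gamma r_{j+1}(w)\big)\le c_1+3\lambda\le\gamma/8<1. \tag{9}$$

So each clock is either *off*, meaning in $(-2,2)$, or *on*, meaning above 3. If $a_j$ is off, then $s'(a_j)=1$, and (9) forces $\psi_{j+1}=0$. Hence the on clocks are exactly $a_1,\dots,a_m$ for some $m\ge0$. Suppose $m<S$. Then (9) with $j=m+1$ gives

$$r_{m+2}(w)\le1/8. \tag{10}$$

*Step 2: a strongly convex problem.* With the clocks fixed, consider

$$F(v)=\frac{1+\lambda}2\|v\|^2-\sum_{j=-1}^m s(b_j(v))-\gamma\sum_{j=1}^Ss(a_j)r_{j+1}(v)+P(v).$$

The second and third terms have block-diagonal Hessians of norm at most $1/16$ and $2c_0C_1\gamma\le1/32$. Each $P_{pq}$ has Hessian norm at most $1/8$. So $F$ is $\frac12$-strongly convex. Since $\|\nabla Q(w)-w\|\le\omega\sqrt D\le c_1$, it has a subgradient at $w$ of norm at most $2c_1$.

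*Step 3: an approximate minimizer.* Split the four blocks $I_{m-1},\dots,I_{m+2}$ into consecutive groups $g=1,\dots,4J$ of length $k$. Let $w^*$ equal $h$ before these groups, 0 after them, and

$$h\Big(1-\frac{g-1/2}{4J}\Big)\quad\text{on group }g.$$

Let $w^\circ$ equal $h$ on blocks $j\le m$ and 0 elsewhere.

Every admissible pair has $w_p^*-w_q^*\le h/(4J)$. Equality holds for $(p,p+k)$ whenever $p$ lies in a group $g<4J$. These pieces are active, and their gradients are $\Lambda(e_p-e_{p+k})$ because $h/(4J\Lambda)<2$.

Put $\phi_g=\min\{g,4J-g\}^2/(8J)$. On group $g$ we have $w^\circ-w^*=h(\phi_g-\phi_{g-1})$. Therefore

$$w^\circ-w^*=h\sum_{g=1}^{4J-1}\phi_g\sum_{p\in\text{group }g}(e_p-e_{p+k}).$$

The coefficients are nonnegative and sum to $hk\sum_g\phi_g=hk(8J^2+1)/12=\Lambda$. Hence $w^\circ-w^*\in\partial P(w^*)$.

As $b_j(w^*)\in[0,1]$, the first two terms of $F$ have gradient $(1+\lambda)w^*-w^\circ$ at $w^*$. Also, $\nabla r_j(w^*)=0$ outside the four blocks. Thus $F$ has a subgradient at $w^*$ of norm at most

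$$\lambda\|w^*\|+4c_0C_1\gamma\le c_1+4c_0C_1\gamma.$$

Strong convexity now gives $\|w-w^*\|\le6c_1+8c_0C_1\gamma\le1/(4C_1)$.

At least half the entries of $w^*$ on $I_{m+2}$ are at least $h/8$. So $r_{m+2}(w^*)\ge1/2$, and hence $r_{m+2}(w)\ge1/4$. This contradicts (10). $\square$

### B.2 Realization by a smooth loss

Take a centered perturbation cube whose vertices have norm $\varrho\ge\Lambda$. By Hoeffding's inequality and greedy selection, there is a set $\mathcal Y$ of at least $e^{n/8}$ vertices that differ pairwise in at least $n/4$ coordinates. Their pairwise distances are at least $\varrho$.

Label each $y\in\mathcal Y$ by an admissible pair $(p(y),q(y))$. Call the labeling *complete* if every admissible pair occurs. Define

$$\ell_0(z,\delta)=Q(w)-V(a,w)+\sum_{y\in\mathcal Y}\chi\big(5\|\delta-y\|/\varrho\big)\,P_{p(y)q(y)}(w).$$

The bumps have disjoint supports and height 1. So $\max_\delta\ell_0=f$ for a complete labeling.

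Let $U$ be a $d\times(S+D)$ matrix with orthonormal columns. With $R=C(S+\varrho)$ for a large absolute constant $C$, put

$$\ell_1(\theta,\delta)=\chi(\|\theta\|/R)\,\ell_0(U^\top\theta,\delta)+10(\|\theta\|-R/2)_+^2,\qquad\Psi_1=\max_\delta\ell_1.$$

**Lemma 4.** *For a complete labeling:*

1. *$\ell_1$ is jointly $C_2$-smooth, for an absolute constant $C_2\ge1$.*
2. *$\Psi_1(0)-\inf\Psi_1=O(S)$.*
3. *If $\theta$ is within distance 1 of a point where $\Psi_1$ has a subgradient of norm at most $c_1$, then $\|\theta\|\le2R$ and the last clock of $U^\top\theta$ exceeds 2.*

*Proof.* Each summand of $V$ has bounded gradient and Hessian. Each clock and block occurs in $O(1)$ summands. So $\|\nabla^2V\|=O(1)$ and $\|\nabla V\|=O(\sqrt S)$. A bump term has Hessian blocks of norm $O(1)$, $O(\Lambda/\varrho)$ and $O(\Lambda^2/\varrho^2)$. Hence $\ell_0$ is $O(1)$-smooth. By the choice of $R$, we have $|\ell_0|\le3R^2$ and $\|\nabla\ell_0\|\le3R$ for $\|z\|\le2R$. The product rule gives part 1.

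Part 2 follows from $f(0)\le0$ and $f\ge-V\ge-O(S)$.

For part 3, let $\theta'$ have such a subgradient. Where $\|\theta'\|\ge R$, the first term of $\ell_1$ has gradient norm at most $9R$, and the second has gradient norm at least $10R$. So $\|\theta'\|<R$. The subgradient is then $Ue+\lambda\theta'$, where $e\in\partial f(z)$, $z=U^\top\theta'$ and $\lambda\ge0$. Moreover, $\lambda=0$ unless $\|\theta'\|>R/2$.

The functions $t\psi'(t)$, $ts'(t)$ and $tu'(t)$ are bounded above, so $\langle\nabla V,z\rangle\le O(S)$. The gradients of $Q$ and $P_{pq}$ have nonnegative inner product with $w$. Thus $\langle e,z\rangle\ge-O(S)$.

Taking the inner product of the subgradient with $\theta'$ gives $\lambda\|\theta'\|^2\le\|\theta'\|+O(S)$. The choice of $R$ then forces $\lambda\le c_1/(S+3)$. Applying $U^\top$ gives $\|e+\lambda z\|\le c_1$, and Lemma 3 finishes the proof. $\square$

### B.3 Hiding the useful perturbations

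Put $\pi=1/(10MBD)$, and assume

$$k\log(1/\pi)\le n/32. \tag{11}$$

Assign the first labels $p(y)\in\{1,\dots,D\}$ as evenly as possible. Draw the second labels independently, with

$$\Pr\{q(y)\ge p(y)+i\}=\pi^i\qquad\text{for }0\le i\le\min\{k,D-p(y)\},$$

and with no larger values. Each admissible value has probability at least $\pi^k/2$.

By (11), $D\le e^{n/32}/10$. Each admissible pair therefore has expected multiplicity at least $e^{n/8}\pi^k/(4D)\ge100D^2$. The labeling is complete with probability at least $1-D^2e^{-100D^2}\ge0.9$.

For $\zeta>0$, draw $U$ uniformly and independently, and also require $2\omega\sqrt{S+D}\le\zeta$. The oracle constructs $\tilde\theta$ in two steps. It zeroes the coordinates of $U^\top\theta$ of magnitude at most $\omega$. It then lengthens the component orthogonal to the range of $U$ to restore the norm of $\theta$. Each step moves the point by at most $\omega\sqrt{S+D}$, so the tolerance is respected.

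**Lemma 5.** *Let $d\ge S+D+C(R/\omega)^2\log(1/\pi)$. After fewer than $SK$ rounds, with probability at least $0.8$, the output either has norm above $2R$ or has last clock at most $\omega$.*

*Proof.* We use a counter $t$ that starts at $2K$ and increases by one each round. At counter $t$, call $w_i$ *known* if $i\le t$. Call $a_j$ known if all of $I_j$ is known. All other coordinates are *hidden*. Let $\mathcal F_t$ be generated by the algorithm's random seed, the columns of $U$ for known coordinates, and the values $\min\{q(y),t+1\}$ for all $y$.

Queries of norm above $2R$ reveal nothing about the instance. Consider any other query whose hidden coordinates have magnitude at most $\omega$. Three observations apply.

*(a) The smooth part reveals nothing new.* If $a_j$ is hidden, then so are all later clocks and blocks. Hence $\psi_j,u(a_j),\psi_{j+1},r_{j+1}$ and their gradients vanish. If $a_j$ is known, so is all of $I_j$. Its summands involve hidden coordinates only through $\psi_{j+1}$ and $r_{j+1}$, which are flat in those coordinates. The same is true of $Q$. So the value and gradient of $Q-V$ depend only on known coordinates, and the gradient is supported on them.

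*(b) The landscape reveals nothing new.* At $\tilde\theta$, all hidden coordinates are zero. The height of bump $y$ therefore depends on $q(y)$ only through $\min\{q(y),t+1\}$. Also $\|\tilde\theta\|=\|\theta\|$. The entire landscape is determined by $\mathcal F_t$ and the query.

*(c) A gradient usually reveals at most one column.* A perturbation lies in at most one bump $y$. Suppose that

$$q(y)\le\max\{p(y),t+1\}. \tag{12}$$

Then its piece is either identically zero or involves only $w_1,\dots,w_{t+1}$. The exact answer is thus determined by $\mathcal F_{t+1}$ and the query.

Now define a simulated run. In the smooth part and the landscapes, it sets hidden coordinates to zero. In the exact answers, it replaces $q(y)$ by $\min\{q(y),\max\{p(y),t+1\}\}$. By induction, its weights, landscapes and chosen perturbations at counter $t$ are $\mathcal F_t$-measurable, and its exact answers are $\mathcal F_{t+1}$-measurable. By (a)–(c), the real and simulated runs agree unless one of the following two events occurs in the simulation.

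The first event is that a query or the output has norm at most $2R$ and a hidden coordinate of magnitude above $\omega$. Given $\mathcal F_t$, each hidden column is uniform on the unit sphere of a subspace of dimension at least $d-S-D$. For one vector and one column, the probability is at most

$$2\exp\big(-(d-S-D)\omega^2/(8R^2)\big).$$

A union bound gives total probability at most $0.1$.

The second event is that a chosen bump violates (12). The bump is $\mathcal F_t$-measurable, and the labels are independent and truncated geometric. So this has conditional probability at most $\pi$ per query. There are at most $MBD$ queries, giving total probability at most $0.1$.

After fewer than $SK$ rounds, $t<(S+2)K$, so $a_S$ is still hidden. Outside the two events, the conclusion follows. $\square$

**Exact landscapes.** When $\zeta=0$, we make the hidden coordinates exactly zero, so (a)–(c) hold with $\tilde\theta=\theta$.

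- For a zero-respecting algorithm, take $U=I$. The radial factors contribute gradients parallel to $\theta$. By (a) and (c), induction keeps the hidden coordinates zero.
- For a deterministic algorithm, choose each column when it becomes known, orthogonal to all earlier columns and all queries made so far. At the end, choose the remaining columns orthogonal to the output as well. Dimension $S+D+MBD+1$ suffices. The known columns are functions of the revealed labels, so the conditional law of the labels is unchanged.

In both cases only the second event can occur, and the conclusion of Lemma 5 holds.

### B.4 Choice of parameters

Put $\alpha=C_2\xi/(c_1L)$ and

$$\ell(\theta,\delta)=\frac{L\alpha^2}{C_2}\,\ell_1(\theta/\alpha,\delta/\alpha).$$

We apply B.2 and B.3 with $\varrho=\epsilon\sqrt n/\alpha=(c_1/C_2)\kappa\sqrt n$ and tolerance $\zeta/\alpha$. The loss $\ell$ is $L$-smooth. If $\theta$ is $\xi$-stationary for it, then $\theta/\alpha$ satisfies the hypothesis of Lemma 4(3). Choose

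$$S=\lfloor cT_0\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac n{32\mathcal L},\varrho^2\Big\}\Big\rfloor,\qquad J=\big\lfloor(\varrho^2/k)^{1/3}\big\rfloor.$$

These are positive under the hypotheses of Theorem 2, and they give $\Lambda\le\varrho$ and $K\le\varrho^2$. For small $c$, the initial gap is at most $\Delta$. Also $10D\le n\kappa^2T_0$, so $\log(1/\pi)\le\mathcal L$ and (11) holds.

Consider an algorithm using fewer than $SK$ rounds. By Lemmas 4 and 5, with probability at least $0.7$ the labeling is complete and the output is not $\xi$-stationary. By averaging, the algorithm fails with probability at least $0.7$ on some fixed instance with a complete labeling. Finally,

$$SK\ge\tfrac12S(k\varrho)^{2/3}=\Omega\big(T_0\,n\min\{\kappa^2,(\kappa/\mathcal L)^{2/3}\}\big).$$

The stated dimension bounds follow from the choices of $R$ and $\omega$. This proves Theorem 2. $\square$

*Proof of Remark 1.* Take $k=\lfloor\varrho^2\rfloor$ and $J=1$. Fix a complete labeling, which exists because $D^2\le e^{n/8}$. Let the oracle choose a vertex of $\mathcal Y$ that maximizes the loss at $\tilde\theta$ and has the smallest $q$.

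If a pair $(p,q)$ with $q>t+1$ is maximizing, then so is $(p,t+1)$ when $p\le t$, or $(1,1)$ when $p>t$. Hence the chosen vertex always has $q\le t+1$. The proof of Lemma 5 applies without its second event, and gives $SK=\Omega(T_0n\kappa^2)$. $\square$
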